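\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Exchange, negative association and sharp comparison of resampling methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much worse than multinomial resampling a resampling scheme can be
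when its error is measured by an arbitrary convex function. Let $N$ be the
number of offspring and $c_N=1-(1-1/N)^N$. Our main result is that, for any
unbiased scheme with a certain exchange property, $c_N$ times the resampling
error is a conditional expectation of the multinomial error. We establish this
property for SSP (pivotal), stratified, residual, conditional Poisson and
Sampford resampling. For each of them, $c_N$ is the best constant valid for
inputs of all sizes. Hoeffding's theorem on sampling without replacement thus
extends to these unequal probability designs, at the exact price of a factor
$1/c_N<e/(e-1)$. Randomized roundings with the exchange property are also
dominated by independent roundings, with the optimal factor $2$. Under negative
association alone we prove a stochastic domination theorem: a negatively
associated random set of fixed size, thinned with retention probability
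$1-1/e$, is dominated by the product measure with the original marginals, and
this probability is optimal. Finally, we prove Talagrand's convex distance
inequality for SSP resampling, and show that in the martingale decomposition of
a particle filter the factor $1/c_N$ is paid only once.
\end{abstract}

\section{Introduction}

Resampling turns $K$ points with weights $w_1,\dots,w_K$ into $N$ equally
weighted points. If point $i$ receives $S_i$ offspring, the error of the
operation is the vector $S-Nw$. Under multinomial resampling the offspring are
independent and identically distributed, so the whole theory of independent
samples applies to this error. Users of particle filters prefer schemes with
dependent offspring, and survey statisticians prefer designs without
replacement. Both would like to know that they give up little by doing so.

For equal weights there is a complete answer. By
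\citet[Theorem 4]{Hoeffding1963}, sampling without replacement is at least as
good as sampling with replacement for every convex function of the sample
total. For unequal weights, the classical comparisons concern the variance. They
were obtained one design at a time: by \citet{Gabler1981} for Sampford sampling,
\citet{Douc2005} for stratified and residual resampling, \citet{Qualite2008} for
conditional Poisson sampling, and \citet{Chauvet2017} for pivotal sampling.

\citet{Gerber2019} identified negative association as a common reason why such
schemes converge. They also brought pivotal sampling into particle filtering,
under the name of SSP resampling, and asked whether it dominates multinomial
resampling in variance. The result of \citet{Chauvet2017} addresses that
question. But uniform errors over a class of test functions, Wasserstein
distances and operator norms of estimated covariance matrices are convex
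functions of $S-Nw$ that variance comparisons do not control. The comparison
theorem of \citet{Shao2000} covers scalar sums with coefficients of one sign,
and the convex comparison of \citet{BenHamou2018} for successive sampling
requires the summands to be ordered like the weights. Modern chaining theory
gives vector comparisons with Gaussian and Bernoulli processes, up to constants
that are not sharp \citep{vanHandel2025,LiuZadik2026}.

Our first main result (Theorems \ref{thm:convex} and \ref{thm:schemes}) is an
exact comparison. Let $Y$ be the multinomial offspring vector and
$c_N=1-(1-1/N)^N$. For SSP, stratified, residual, conditional Poisson and
Sampford resampling, with any weights, there is a coupling such that
\begin{equation}\label{eq:intro}
\E[\,Y-Nw\mid S\,]=c_N\,(S-Nw).
\end{equation}
By Jensen's inequality, every bound on the expectation of a convex function of
the multinomial error transfers to these schemes, once that error is multiplied
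by $1/c_N<1.582$. If $K$ is unrestricted, no smaller factor works for any of the
five schemes, or for any scheme that rounds each $Nw_i$ up or down. In this sense
SSP resampling is minimax among roundings. The same method compares the three
roundings in the list with independent roundings, with the optimal factor $2$.

The proof rests on a property that we call \emph{exchange}: a uniformly chosen
offspring can be swapped, reversibly, for a newcomer that is independent of the
whole population. If this is repeated, the offspring that leave form an
independent sample. The reversibility argument is the one behind Burke's theorem
on the output of a queue \citep{Burke1956,Kelly1979}, and one swap gives an
exchangeable pair in the sense of \citet{Stein1986}. The point is that such a
swap exists for the five schemes, and in particular for SSP resampling, whose
offspring are dependent and whose law has no symmetry.

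Our second main result (Theorem \ref{thm:NA}) assumes only unbiasedness and
negative association. It is a stochastic domination, so it applies to monotone
functions that need not be convex, and it yields comparisons of tail
probabilities. The constant $1-1/e$ that appears in it is familiar from the
Poissonization of independent sums \citep[Section 3.5]{vdVW1996} and from the
correlation gap of monotone submodular functions \citep{Agrawal2012}. For
determinantal processes, domination by a Poisson process goes back to
\citet{Georgii2005}.

A comparison with multinomial resampling does not show that the error
concentrates around its own, possibly much smaller, typical value. Our third
result (Theorem \ref{thm:talagrand}) gives this for SSP resampling, in the form
of the convex distance inequality of \citet{Talagrand1995}. We then turn to
particle filters (Theorem \ref{thm:pf}). Proofs are collected in the appendix.

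\section{Preliminaries}

\subsection{Notation and conventions}

We write $1{:}K=\{1,\dots,K\}$ and $\Nat=\{0,1,\dots\}$, and $e_1,\dots,e_K$ is
the canonical basis of $\R^K$. Vectors are ordered coordinatewise and sets by
inclusion. For random elements with finitely many values, $U\cx V$ means that
$\E f(U)\leq\E f(V)$ for every convex $f$, and $U\st V$ means that the same holds
for every non-decreasing $f$. By \citet{Strassen1965}, $U\st V$ if and only if
there is a coupling with $U\leq V$.

A random vector is \emph{negatively associated} (NA) if any two non-decreasing
functions of disjoint groups of its coordinates have non-positive covariance
\citep{JoagDev1983}.

Throughout, $w$ is a probability vector on $1{:}K$, and
\[
p=Nw,\qquad Y\sim\mathrm{Multinomial}(N,w),\qquad
c_N=1-\Big(1-\frac1N\Big)^N>1-\frac1e .
\]
In particle filtering one usually has $K=N$. In survey sampling $K>N$, and the
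$p_i\leq1$ are the inclusion probabilities.

\subsection{Resampling schemes: definitions and properties}\label{sub:schemes}

For a given input $(x^i,w_i)_{i=1}^K$, a resampling scheme produces a random
vector $S\in\Nat^K$ with $\sum_iS_i=N$. It is \emph{unbiased} if $\E S=p$. The
input is held fixed until Section \ref{sec:pf}. The law of $S$ may therefore
depend on the positions $x^i$, for instance through a Hilbert sort.

A scheme has \emph{independent ancestors} if $S=\sum_{n=1}^Ne_{A^n}$ with
$A^1,\dots,A^N$ independent. Multinomial, stratified and residual resampling are
of this kind, as are the matrix schemes of \citet{Li2022}.

An unbiased scheme is a \emph{randomized rounding} if $S=\lfloor p\rfloor+B$ with
$B\in\{0,1\}^K$. Then $\E B=r:=p-\lfloor p\rfloor$. We denote by $S^\ast$ the
\emph{independent rounding}, whose coordinates are independent with the same
marginal laws as those of $S$. In survey sampling this is the Poisson design.
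We shall consider three randomized roundings.

\begin{itemize}
\item \textbf{Pivotal and SSP resampling}
\citep{Deville1998,Srinivasan2001}. A pivotal vector $B$ for $r\in[0,1]^K$, with
$\sum_ir_i$ an integer, is defined recursively. If $K=1$ then $B=r$. Otherwise,
select two coordinates by a deterministic rule, label them $1$ and $2$, and put
$\sigma=r_1+r_2$. They are merged into one coordinate, labelled $0$.
\begin{enumerate}
\item[(a)] If $\sigma\leq1$, draw a pivotal vector $\bar B$ for
$(\sigma,r_3,\dots,r_K)$. If $\bar B_0=0$ then $B_1=B_2=0$. Otherwise exactly one
of $B_1,B_2$ is $1$, and it is $B_a$ with conditional probability $r_a/\sigma$.
\item[(b)] If $\sigma>1$, draw a pivotal vector $\bar B$ for
$(\sigma-1,r_3,\dots,r_K)$. If $\bar B_0=1$ then $B_1=B_2=1$. Otherwise exactly
one of $B_1,B_2$ is $0$, and it is $B_a$ with conditional probability
$(1-r_a)/(2-\sigma)$.
\end{enumerate}
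In both cases $B_i=\bar B_i$ for $i\geq3$. SSP resampling
\citep[Algorithm 1]{Gerber2019} is obtained by always selecting the first two
coordinates. Indeed, a step of that algorithm makes one of two entries an
integer and carries the other forward. The fractional part carried forward is
deterministic, and only the identity of its owner is random.

\item \textbf{Conditional Poisson resampling} \citep{Hajek1964}. The set
$\{i:B_i=1\}$ takes a value $C$ of size $\sum_ir_i$ with probability
proportional to $\prod_{i\in C}\lambda_i$, where $\lambda$ is calibrated so that
$\E B=r$.

\item \textbf{Sampford resampling} \citep{Sampford1967}. The same set takes the
value $C$ with probability proportional to
$\{\sum_{i\in C}(1-r_i)\}\prod_{i\in C}r_i/(1-r_i)$.
\end{itemize}

All three are strongly Rayleigh, and hence NA \citep{Branden2012}.

\section{Convex comparison of resampling schemes based on exchange}
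\label{sec:convex}

\subsection{A general comparison result}

\begin{definition}\label{def:E}
An unbiased scheme has the \emph{exchange property} if there are random indices
$I,J\in1{:}K$, defined jointly with $S$, such that
\begin{enumerate}
\item[$(E_1)$] $\P(I=i\mid S)=S_i/N$ for all $i$;
\item[$(E_2)$] $\P(J=j\mid S)=w_j$ for all $j$;
\item[$(E_3)$] $(S,I,J)$ and $(S-e_I+e_J,\,J,\,I)$ have the same law.
\end{enumerate}
\end{definition}

Here $I$ is the ancestor of the offspring that leaves, and $J$ is the ancestor
of the newcomer. The first two conditions fix their separate laws given $S$.
Their coupling is free, and must be chosen to make the swap reversible.

\begin{thm}\label{thm:convex}
Let $S$ come from an unbiased scheme with the exchange property.
\begin{enumerate}
\item There is a coupling of $S$ and $Y$ with $\E[Y-p\mid S]=c_N(S-p)$. Hence
\begin{equation}\label{eq:multi}
S-p\ \cx\ c_N^{-1}(Y-p).
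\end{equation}
\item If the scheme is a randomized rounding, there is also a coupling of $S$ and
$S^\ast$ with $\E[S^\ast-p\mid S]=(S-p)/2$. Hence
\begin{equation}\label{eq:indep}
S-p\ \cx\ 2\,(S^\ast-p).
\end{equation}
\end{enumerate}
\end{thm}

For the first part we perform $N$ successive swaps and let $Y$ count the
offspring that leave. By $(E_2)$ and $(E_3)$, each of them is independent of the
population it leaves behind, so $Y$ is multinomial. By $(E_1)$ and $(E_2)$, the
conditional mean of the error shrinks by exactly $1-1/N$ at each swap. The number
$c_N$ is the probability that a given initial offspring has left after $N$ swaps.

\subsection{Optimality of the constants}

\begin{prop}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Let $m\geq2$, $K=m+1$, $p=(N-1,1/m,\dots,1/m)$ and
$\|y\|_\circ=\max_{i\geq2}|y_i|$. For stratified resampling, residual resampling
and every randomized rounding,
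\[
\E\|S\|_\circ=1,\qquad \E\|S-p\|_\circ=1-\frac1m,
\]
whereas
\[
\E\|Y\|_\circ\leq c_N+\frac1{2m},\qquad \E\|Y-p\|_\circ\leq c_N+\frac3{2m}.
\]
\item Let $p=(1/2,1/2,N-1)$. Every randomized rounding has $|S_1-S_2|=1$, whereas
$\E|S_1^\ast-S_2^\ast|=1/2$.
\end{enumerate}
\end{prop}

Letting $m\to\infty$ shows that, for each $N$ and each of these schemes, the
factor $1/c_N$ in \eqref{eq:multi} cannot be reduced, even if one only compares
expectations of seminorms. If we require $K=N$, then $m=N-1$ shows that the best
factor still tends to $e/(e-1)$. The second part shows that the factor $2$ in
\eqref{eq:indep} cannot be reduced for any randomized rounding.

\subsection{Applications of Theorem \ref{thm:convex}}

\begin{thm}\label{thm:schemes}
The following schemes have the exchange property for every input:
\begin{enumerate}
\item unbiased schemes with independent ancestors, including stratified and
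residual resampling;
\item pivotal resampling, including SSP resampling;
\item conditional Poisson resampling;
\item Sampford resampling.
\end{enumerate}
Thus \eqref{eq:multi} holds for all of them, and \eqref{eq:indep} holds for the
last three.
\end{thm}

Conditions $(E_1)$--$(E_3)$ are preserved by mixing schemes with the same
weights. The conclusion therefore remains valid if the input is first shuffled at
random. Swap chains have been used before to simulate the last two designs
\citep{Traat2004}. What matters here is that both the exit rates and the entry
rates can be prescribed exactly.

We give two examples of results that can now be read off from the independent
case.

\begin{corollary}\label{cor:transfer}
Let $S$ come from one of the schemes of Theorem \ref{thm:schemes}.
\begin{enumerate}
\item For a pointwise bounded class $\mathcal F$ of real functions, put
$\|y\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|\sum_iy_i\varphi(x^i)|$. For every
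non-decreasing convex $\Phi$,
\[
\E\,\Phi\big(\|S-p\|_{\mathcal F}\big)\leq
\E\,\Phi\Big(\frac{e}{e-1}\,\|Y-p\|_{\mathcal F}\Big).
\]
\item Let $H_1,\dots,H_K$ be symmetric $d\times d$ matrices with $\sum_iw_iH_i=0$,
operator norms at most $b$, and $v=\|\sum_ip_iH_i^2\|>0$. For $u>0$,
\[
\P\Big(\lambda_{\max}\Big(\sum_iS_iH_i\Big)\geq\frac{u}{c_N}\Big)
\leq d\,\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).
\]
\end{enumerate}
\end{corollary}

The first part covers the Kolmogorov and $1$-Wasserstein distances and the
Horvitz--Thompson empirical process, with no entropy condition on $\mathcal F$.
In the second part, the constant multiplying $v$ in the Gaussian regime is
$2/c_N^2<5.01$. The corresponding constant in
\citet[Theorem 3.1 and Remark 3.3]{AdamczakKavvadias2025}, which applies to all
strongly Rayleigh designs of fixed size, is $140$.

\subsection{Discussion of the exchange property}\label{sub:discussion}

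Some assumption is needed in Theorem \ref{thm:convex}. Take $K=2N$ equal weights
and use systematic resampling. Then $\sum_i(-1)^iS_i=\pm N$, while
$\sum_i(-1)^iY_i$ has variance $N$. The factor in \eqref{eq:multi} would have to
be at least $\sqrt N$.

Negative association does not imply the exchange property. Let $N=2$ and $K=5$,
and select the pair $\{i,j\}$ with probability proportional to
$\sin^2(\pi(i-j)/5)$. This design is determinantal, hence NA \citep{Lyons2003}.
We check in Appendix \ref{app:examples} that it lacks the exchange property.

\citet{Gerber2019} observed in simulations that SSP resampling also improves on
stratified resampling. No analogue of \eqref{eq:multi} with a constant factor
holds between these two schemes. Let $K=N\geq3$, $p_i=1-1/(N-1)$ for $i<N$, and
$p_N=2$. SSP resampling discards one of the first $N-1$ points uniformly at
random, so $\sum_iiS_i$ has variance $N(N-2)/12$. Under stratified resampling
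each ancestor takes at most two consecutive values, so the variance is at most
$N/4$.

\section{Stochastic domination based on negative association}\label{sec:NA}

In this section we drop the exchange property. The next theorem uses only
unbiasedness and hypothesis $(H_1)$ of \citet{Gerber2019}.

\begin{thm}\label{thm:NA}
Let $S\in\Nat^K$ be NA, with $\sum_iS_i=N$ and $\E S=Nw$. Given $S$, let
$V_1,V_2,\dots$ be independent with law $S/N$. Let $Z_1,Z_2,\dots$ be independent
with law $w$. Then, for every $m\geq0$,
\[
\{V_1,\dots,V_m\}\ \st\ \{Z_1,\dots,Z_m\}
\]
as random subsets of $1{:}K$.
\end{thm}

To keep track of multiplicities we apply the theorem to individual offspring.
Say that $S$ is \emph{built from NA indicators} if
$S_i=\sum_{l:\,a(l)=i}\xi_l$ for an NA vector $\xi\in\{0,1\}^L$ and a map
$a:1{:}L\to1{:}K$. Every NA randomized rounding is of this form, since constants
may be appended to an NA vector. So is every scheme with independent ancestors,
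because the indicators $\ind(A^n=i)$ are NA \citep{Dubhashi1998}.

\begin{corollary}\label{cor:NA}
Let $S$ come from an unbiased scheme and be built from NA indicators.
\begin{enumerate}
\item For every non-decreasing convex $f:\R^K\to\R$, we have
$\E f(c_NS)\leq\E f(Y)$.
\item For every non-decreasing subadditive $f:\Nat^K\to[0,\infty)$ and $u\geq0$,
\[
\P\big(f(S)>2u\big)\leq8\,\P\big(f(Y)>u\big).
\]
\item Suppose that $S\in\{0,1\}^K$. Let $\theta_1,\dots,\theta_K$ be independent
Bernoulli variables with mean $1-1/e$, independent of $S$. Then
$(\theta_iS_i)_{i=1}^K\st S^\ast$.
\end{enumerate}
Neither $c_N$ in the first part nor $1-1/e$ in the third can be replaced by a
larger number that does not depend on $K$ and $w$.
\end{corollary}

The corollary applies to every NA random set of fixed size, including uniform
spanning trees and determinantal designs with a projection kernel. Its second
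part covers functionals that are not convex, such as the number of balls of a
given radius needed to cover the sample. Unlike Theorem \ref{thm:convex}, it
compares the offspring vectors themselves and not the centred errors.

\section{Concentration of SSP resampling}\label{sec:talagrand}

\begin{thm}\label{thm:talagrand}
Let $S$ come from pivotal resampling, for instance SSP resampling in any fixed
order. For every convex set $A\subseteq\R^K$ with $\P(S\in A)>0$,
\[
\P(S\in A)\ \E\exp\Big(\frac{\dist(S,A)^2}{26}\Big)\leq1,
\]
where $\dist$ is the Euclidean distance. Consequently, if $f$ is convex and
$1$-Lipschitz, and $m_f$ is a median of $f(S)$, then
\[
\P\big(|f(S)-m_f|\geq u\big)\leq4\,e^{-u^2/26},\qquad u>0.
\]
\end{thm}

For independent coordinates this is Talagrand's inequality, with $4$ in place of
$26$. The bound does not depend on $N$, $K$ or the weights. By contrast, the
inequality of \citet{Pemantle2014} for strongly Rayleigh measures concerns the
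Hamming metric and gives deviations of order $\sqrt N$.

The proof shows that the swaps of Theorem \ref{thm:schemes} satisfy a modified
logarithmic Sobolev inequality with constant one. \citet{Hermon2023} construct
chains with such an inequality for all strongly Rayleigh measures.
\citet{AdamczakPolaczyk2021} showed that convex concentration follows if, in
addition, no coordinate moves too fast, and verified this for conditional Poisson
sampling. For pivotal sampling, $(E_1)$ and $(E_2)$ provide that control. The
last step is the entropy argument of \citet{Boucheron2009}.

\section{Implications for particle algorithms}\label{sec:pf}

\subsection{Set-up}

Consider a measurable state space with an initial law $\eta_0$, Markov kernels
$M_t$, and bounded measurable potentials $G_t>0$. Put
$Q_t(x,\dd y)=G_{t-1}(x)M_t(x,\dd y)$ and $Q_{k,t}=Q_{k+1}\cdots Q_t$, with
$Q_{t,t}$ the identity. The unnormalized Feynman--Kac measures are
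$\gamma_t=\eta_0Q_{0,t}$.

The particle filter starts from $N$ independent draws $X_0^n$ from $\eta_0$. At
time $t\geq1$ it selects ancestors $A_t^1,\dots,A_t^N$ by resampling with weights
$W_{t-1}^n\propto G_{t-1}(X_{t-1}^n)$. It then draws the $X_t^n$ independently
from $M_t(X_{t-1}^{A_t^n},\cdot)$. Define
\[
\eta_t^N=\frac1N\sum_{n=1}^N\delta_{X_t^n},\qquad
\Lambda_t=\prod_{k<t}\eta_k^N(G_k),\qquad
\nu_t^N=\sum_{n=1}^NW_{t-1}^nM_t(X_{t-1}^n,\cdot),
\]
with $\nu_0^N=\eta_0$. The estimate of $\gamma_t$ is
$\gamma_t^N=\Lambda_t\eta_t^N$. Since $\gamma_{k-1}^NQ_k=\Lambda_k\nu_k^N$, we have
the usual decomposition
\begin{equation}\label{eq:telescope}
\gamma_t^N(\varphi)-\gamma_t(\varphi)
=\sum_{k=0}^t\Lambda_k\,(\eta_k^N-\nu_k^N)(Q_{k,t}\varphi).
\end{equation}

\subsection{A representation by independent samples}

Analyses of \eqref{eq:telescope} under multinomial resampling use the fact that,
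given the past, $\eta_k^N$ is the empirical measure of an independent sample.
The next result restores this structure.

\begin{thm}\label{thm:pf}
Assume that the resampling scheme is unbiased and has the exchange property for
every input. On an enlarged probability space there are samples
$\widetilde X_k^{1:N}$, with empirical measures $\widetilde\eta_k^N$, such that:
\begin{enumerate}
\item given the particle system and these samples up to time $k-1$, the
$\widetilde X_k^n$ are independent with law $\nu_k^N$;
\item if $\mathcal G$ is the $\sigma$-field generated by the whole particle
system, then for every $t$ and every bounded measurable $\R^d$-valued $\varphi$,
\[
\gamma_t^N(\varphi)-\gamma_t(\varphi)=\frac1{c_N}\,
\E\Big[\sum_{k=0}^t\Lambda_k\,(\widetilde\eta_k^N-\nu_k^N)(Q_{k,t}\varphi)
\ \Big|\ \mathcal G\Big].
\]
\end{enumerate}
\end{thm}

The error is therefore dominated in convex order by $1/c_N$ times a martingale
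whose increments are multinomial sampling errors, whatever the horizon $t$. Note
that $\Lambda_k$ and $\nu_k^N$ are those of the filter actually run. The theorem
transfers bounds that are proved conditionally on the past. It does not compare
the laws of two separately run filters.

\section{Conclusion}

For SSP resampling and four other standard schemes, the worst-case loss relative
to multinomial resampling, over all inputs and all convex criteria, is a dilation
of the error by exactly $1/c_N$. No randomized rounding does better, and
systematic resampling can lose a factor $\sqrt N$. This supports the advice of
\citet{Gerber2019} to prefer SSP to systematic resampling, and quantifies it at
every sample size.

For a general NA rounding we have obtained the constant $c_N$ only for
non-decreasing convex functions of the uncentred offspring vector. We do not
know whether \eqref{eq:multi} and \eqref{eq:indep} hold with the same constants
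for all NA roundings. The example of Section \ref{sub:discussion} shows that a
proof could not go through the exchange property.

\appendix

\section{Proofs}

\subsection{Exchange rates}

Let $\mu$ be the law of $S$ and $\mathcal S$ its support, and write
$s^{ij}=s-e_i+e_j$. Put $q(s;i,j)=N\,\P(I=i,J=j\mid S=s)$. The exchange property
is then equivalent to the existence of numbers $q(s;i,j)\geq0$, for
$s\in\mathcal S$ and $i,j\in1{:}K$, such that
\begin{gather}
\sum_jq(s;i,j)=s_i,\qquad\sum_iq(s;i,j)=p_j,\label{eq:margins}\\
\mu(s)\,q(s;i,j)=\mu(s^{ij})\,q(s^{ij};j,i).\label{eq:balance}
\end{gather}
The right side of \eqref{eq:balance} is read as zero if $s^{ij}\notin\mathcal S$.

\begin{lemma}\label{lem:rates}
A randomized rounding has the exchange property if and only if there are numbers
$q(s;i,j)\geq0$, for $i\neq j$, that satisfy \eqref{eq:balance} and
\begin{equation}\label{eq:round}
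\sum_{j\neq i}q(s;i,j)=(s_i-p_i)_+,\qquad
\sum_{j\neq i}q(s;j,i)=(p_i-s_i)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Under \eqref{eq:margins}, the first sum in \eqref{eq:round} minus the second
equals $s_i-p_i$. If $s_i\geq p_i$ then $S_i$ cannot take the value $s_i+1$, so
the second sum vanishes by \eqref{eq:balance}. Likewise the first sum vanishes if
$s_i\leq p_i$. This gives \eqref{eq:round}. Conversely, \eqref{eq:round} gives
\eqref{eq:margins} on setting $q(s;i,i)=\min(s_i,p_i)$.
\end{proof}

Conditions \eqref{eq:balance} and \eqref{eq:round} involve only the law of $S-p$.
When working with them we may therefore subtract $\lfloor p\rfloor$, and assume
that $S=B$ is binary with mean $p=r$.

\subsection{Proof of Theorem \ref{thm:convex}}

\emph{Part 1.} Set $S^{(0)}=S$. For $t\geq1$, given the past, draw $(I_t,J_t)$
with probabilities $q(S^{(t-1)};i,j)/N$, and set
$S^{(t)}=S^{(t-1)}-e_{I_t}+e_{J_t}$. We claim that
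\begin{equation}\label{eq:burke}
(I_1,\dots,I_t,S^{(t)})\sim w^{\otimes t}\otimes\mu .
\end{equation}
This is clear for $t=0$. Suppose that it holds at time $t-1$. Then
$(S^{(t-1)},I_t,J_t)$ is independent of $(I_1,\dots,I_{t-1})$ and has the law of
$(S,I,J)$. By $(E_3)$ the pair $(S^{(t)},I_t)$ has the law of $(S,J)$, which is
$\mu\otimes w$ by $(E_2)$. This proves \eqref{eq:burke}. In particular
$Y=\sum_{t=1}^Ne_{I_t}$ is multinomial.

By \eqref{eq:margins}, the conditional means of $e_{I_t}$ and $e_{J_t}$ given the
past are $S^{(t-1)}/N$ and $p/N$. Hence $\E[S^{(t)}-p\mid S]=(1-1/N)^t(S-p)$, and
\[
\E[Y-p\mid S]=\frac1N\sum_{t=1}^N\Big(1-\frac1N\Big)^{t-1}(S-p)=c_N(S-p).
\]
Jensen's inequality gives \eqref{eq:multi}.

\emph{Part 2.} We may assume that $S$ is binary and $K\geq2$. Take the rates of
Lemma \ref{lem:rates}. For $k\in1{:}K$ define a Markov kernel $P_k$ on
$\mathcal S$ as follows. For each $j\neq k$, it moves from $s$ to $s^{kj}$ with
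probability $q(s;k,j)$ and to $s^{jk}$ with probability $q(s;j,k)$. Otherwise it
stays at $s$.

By \eqref{eq:round} the total probability of moving is $|s_k-p_k|$, and every move
flips coordinate $k$. So after one step, coordinate $k$ is Bernoulli with mean
$p_k$, whatever the starting point. Thus, if $U\sim\mu$ and
$U'\sim P_k(U,\cdot)$, then $U'_k$ is independent of $U$. By \eqref{eq:balance}
the pair $(U,U')$ is exchangeable. Therefore $U_k$ is independent of $U'$.

Let $\kappa_1,\kappa_2,\dots$ be independent and uniform on $1{:}K$, and
independent of $S$. Starting from $S^{(0)}=S$, draw
$S^{(t)}\sim P_{\kappa_t}(S^{(t-1)},\cdot)$ and record
$R_t=S^{(t-1)}_{\kappa_t}$. Conditionally on the sequence $\kappa$, the induction
used for \eqref{eq:burke} shows that $R_1,\dots,R_t,S^{(t)}$ are independent, that
$S^{(t)}\sim\mu$, and that $R_t$ is Bernoulli with mean $p_{\kappa_t}$. Let
$\tau_i$ be the first $t$ with $\kappa_t=i$, and put $S_i^\ast=R_{\tau_i}$. The
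$\tau_i$ are finite, distinct and determined by $\kappa$. So $S^\ast$ has the law
of the independent rounding.

Fix $i$ and let $D_t=(S_i^{(t)}-p_i)\ind(\tau_i>t)$. On the event
$\{\tau_i>t,\ S^{(t)}=s\}$, the conditional mean of $D_{t+1}$ given the history up
to time $t$ is
\[
\frac1K\sum_{k\neq i}\big\{s_i-p_i+q(s;k,i)-q(s;i,k)\big\}
=\Big(1-\frac2K\Big)(s_i-p_i),
\]
by \eqref{eq:round}. Since $S_i^\ast-p_i=\sum_{t\geq0}D_t\ind(\kappa_{t+1}=i)$,
\[
\E[S_i^\ast-p_i\mid S]=\frac1K\sum_{t\geq0}\Big(1-\frac2K\Big)^t(S_i-p_i)
=\frac{S_i-p_i}{2}.
\]
Jensen's inequality gives \eqref{eq:indep}. \qed

\subsection{Proof of Theorem \ref{thm:schemes}}\label{app:schemes}

\emph{Independent ancestors.} Let $n$ be uniform on $1{:}N$, and let
$\widetilde A^{1:N}$ be a copy of $A^{1:N}$, the three being independent. Put
$I=A^n$ and $J=\widetilde A^n$. Condition $(E_1)$ is immediate. Given $A^{1:N}$,
the law of $J$ is the average of the laws of the ancestors, which is $w$ by
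unbiasedness. This is $(E_2)$. Interchanging $A^n$ and $\widetilde A^n$ preserves
the joint law, which gives $(E_3)$.

\emph{Pivotal resampling.} We construct rates satisfying \eqref{eq:balance} and
\eqref{eq:round} by induction on $K$. For a binary vector with mean $r$,
\eqref{eq:round} reads
\begin{equation}\label{eq:binary}
\sum_{j\neq i}q(s;i,j)=s_i(1-r_i),\qquad\sum_{j\neq i}q(s;j,i)=(1-s_i)r_i .
\end{equation}
There is nothing to prove if $K=1$. If $q$ is a family of rates for $B$, then
$(s;i,j)\mapsto q(1-s;j,i)$ is a family of rates for $1-B$. Moreover, in case (b)
of Section \ref{sub:schemes}, $1-B$ is obtained from $1-\bar B$ by the rule of
case (a). It therefore suffices to show that the rule of case (a) preserves the
existence of rates. We may assume that $r_1,r_2>0$, since otherwise the rule only
appends a constant coordinate.

Let $\bar\mu$ and $\bar q$ be the law and the rates of $\bar B$. Put
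$\beta_a=r_a/\sigma$ and $\bar s=(s_1+s_2,s_3,\dots,s_K)$. Then
$\mu(s)=\bar\mu(\bar s)$ if $s_1=s_2=0$, and $\mu(s)=\beta_a\bar\mu(\bar s)$ if
$s_a=1$. For distinct $i,j\geq3$ and $\{a,b\}=\{1,2\}$, define
\begin{equation}\label{eq:lift}
\begin{aligned}
q(s;i,j)&=\bar q(\bar s;i,j), &\qquad q(s;a,j)&=s_a\,\bar q(\bar s;0,j),\\
q(s;i,a)&=\beta_a\,\bar q(\bar s;i,0), & q(s;a,b)&=s_a\,r_b .
\end{aligned}
\end{equation}
The sums in \eqref{eq:binary} are unchanged for coordinates $i\geq3$. The total
rate out of $a$ is
\[
s_a\{(1-\sigma)+r_b\}=s_a(1-r_a),
\]
and the total rate into $a$ is
\[
\beta_a(1-s_1-s_2)\sigma+s_br_a=(1-s_a)r_a .
\]
So \eqref{eq:binary} holds.

For a swap between $i,j\geq3$, \eqref{eq:balance} is the corresponding identity
for $(\bar\mu,\bar q)$, multiplied on both sides by the same factor $1$, $\beta_1$
or $\beta_2$. For a swap between $a$ and $j\geq3$, it is the identity for the swap
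between $0$ and $j$, multiplied by $\beta_a$. For a swap between $1$ and $2$, both
sides equal $\bar\mu(\bar s)\sigma\beta_1\beta_2$. This completes the induction.

\emph{Conditional Poisson resampling.} Identify binary vectors with sets. For
$i\in C$ and $j\notin C$, put
\[
q(C;i,j)=\sum_{C':\ j\in C',\ i\notin C'}\frac{\mu(C')}{|C\setminus C'|}.
\]
Since $|C'\setminus C|=|C\setminus C'|$, the sum over $j\notin C$ equals
$\P(B_i=0)=1-r_i$, and the sum over $i\in C$ equals $\P(B_j=1)=r_j$. This is
\eqref{eq:binary}. Moving $i$ from $C$ to $C'$ and $j$ from $C'$ to $C$ preserves
both $\mu(C)\mu(C')$ and $|C\setminus C'|$. It matches the terms on the two sides
of \eqref{eq:balance} one to one.

\emph{Sampford resampling.} We may assume that $r\neq0$. Let
$h(C)=\sum_{i\in C}(1-r_i)$. Since $|C|=\sum_ir_i$, we also have
$h(C)=\sum_{j\notin C}r_j$. So $q(C;i,j)=(1-r_i)r_j/h(C)$, for $i\in C$ and
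$j\notin C$, satisfies \eqref{eq:binary}. Up to a constant factor,
$\mu(C)q(C;i,j)$ equals $r_ir_j\prod_{k\in C\setminus\{i\}}r_k/(1-r_k)$. The
reverse swap gives the same expression, which proves \eqref{eq:balance}. \qed

\subsection{Remaining proofs for Section \ref{sec:convex}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In the first part, each of the schemes has $S_1=N-1$. So exactly one of the other
coordinates equals $1$ and the rest vanish, which gives the two identities. Next,
\[
\|Y\|_\circ\leq\ind(Y_1<N)+\sum_{i\geq2}\binom{Y_i}{2}.
\]
The first term has mean $c_N$, and the second has mean
$m\binom N2(Nm)^{-2}\leq1/(2m)$. Finally $\|Y-p\|_\circ\leq\|Y\|_\circ+1/m$. In the
second part $S_1+S_2=1$, while $S_1^\ast$ and $S_2^\ast$ are independent fair bits.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
The first part is \eqref{eq:multi} for the convex function
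$\Phi(\|\cdot\|_{\mathcal F})$. For the second, the function
$y\mapsto\mathrm{tr}\exp(\lambda\sum_iy_iH_i)$ is convex, and $\sum_ip_iH_i=0$. So
\[
\E\,\mathrm{tr}\exp\Big(\lambda c_N\sum_iS_iH_i\Big)
\leq\E\,\mathrm{tr}\exp\Big(\lambda\sum_iY_iH_i\Big)
\leq d\exp\Big(\frac{\lambda^2v/2}{1-\lambda b/3}\Big)
\]
for $0<\lambda<3/b$. The last step is the matrix Bernstein bound on the trace
moment generating function of a sum of independent centred matrices
\citep[Section 6.6]{Tropp2015}. Apply Markov's inequality with
$\lambda=u/(v+bu/3)$.
\end{proof}

\begin{proof}[The determinantal example of Section \ref{sub:discussion}]
Here all $p_i$ equal $2/5$. Suppose that exchange rates exist. From $\{1,3\}$,
point $2$ enters at total rate $2/5$, and the new set is $\{2,3\}$ or $\{1,2\}$.
Each of the two reverse swaps has rate at most $2/5$. So \eqref{eq:balance} gives
$\mu(\{1,3\})\leq\mu(\{2,3\})+\mu(\{1,2\})$. This says that
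$\sin^2(2\pi/5)\leq2\sin^2(\pi/5)$, which is false.
\end{proof}

\subsection{Proofs for Section \ref{sec:NA}}

\begin{proof}[Proof of Theorem \ref{thm:NA}]
We use induction on $m$, the case $m=0$ being trivial. Let $F$ be a
non-decreasing set function. For $i\in1{:}K$ and $s\in\Nat^K$ with sum $N$, let
$g_i(s)$ be the mean of $F(\{i\}\cup\{v_1,\dots,v_{m-1}\})$ when the $v_k$ are
independent with law $s/N$.

Since the total is fixed, $g_i$ is a function of $(s_j)_{j\neq i}$, defined on
$\mathcal D=\{y\in\Nat^{K-1}:\sum_jy_j\leq N\}$. It is non-decreasing on
$\mathcal D$. To see this, generate the $v_k$ by choosing among $N$ labelled
offspring. If the ancestor of one offspring is changed from $i$ to $j$, the set
$\{i\}\cup\{v_1,\dots,v_{m-1}\}$ can gain $j$ and loses nothing. The function
$g_i$ extends to a non-decreasing function on $\R^{K-1}$, by taking at $y$ its
maximum over the points of $\mathcal D$ below the positive part of $y$.

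Negative association now gives $\E[S_ig_i(S)]\leq Nw_i\,\E g_i(S)$. The induction
hypothesis, applied to $F(\{i\}\cup\cdot)$, bounds $\E g_i(S)$. Therefore
\begin{align*}
\E F(\{V_1,\dots,V_m\})&=\sum_i\E\Big[\frac{S_i}{N}\,g_i(S)\Big]\\
&\leq\sum_iw_i\,\E F(\{i\}\cup\{Z_1,\dots,Z_{m-1}\})
=\E F(\{Z_1,\dots,Z_m\}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:NA}]
The vector $\xi$ is NA and has sum $N$. Apply Theorem \ref{thm:NA} to it with
$m=N$. Let $C=\{V_1,\dots,V_N\}\subseteq1{:}L$ and $T=\sum_{l\in C}e_{a(l)}$. The
variables $a(Z_k)$ are independent with law $w$, and
\[
\sum_{l\in\{Z_1,\dots,Z_N\}}e_{a(l)}\leq\sum_{k=1}^Ne_{a(Z_k)}.
\]
Hence $T\st Y$.

Given $\xi$, each of the $N$ indices with $\xi_l=1$ belongs to $C$ with
probability $c_N$. So $\E[T\mid\xi]=c_NS$, and
$\E f(c_NS)\leq\E f(T)\leq\E f(Y)$. This is the first part.

For the second part, the size $|C|$ is independent of $\xi$, and
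$\E[N-|C|]\leq N/e$. By Markov's inequality, $\P(|C|\geq N/2)\geq1-2/e$. Given
$\xi$ and $|C|$, the set $C$ is uniform among the subsets of that size of the
support of $\xi$. If $|C|\geq N/2$, its complement in this support can be enlarged
at random to a set $C'$ with the same conditional law as $C$. With $T'$ defined
from $C'$, we then have $f(S)\leq f(T)+f(T')$. On $\{f(S)>2u,\ |C|\geq N/2\}$ the
conditional probability of $\{f(T)>u\}$ is therefore at least $1/2$. Thus
\[
\P(f(Y)>u)\geq\P(f(T)>u)\geq\tfrac12(1-2/e)\,\P(f(S)>2u),
\]
and $(1-2/e)/2>1/8$.

For the third part, apply Theorem \ref{thm:NA} to $S$, and average over $m$ drawn
from the Poisson law with mean $N$. Given $S$, the set $\{V_1,\dots,V_m\}$ contains
each $i$ with $S_i=1$ independently with probability $1-1/e$. The set
$\{Z_1,\dots,Z_m\}$ contains each $i$ independently with probability
$1-e^{-p_i}\leq p_i$.

The optimality of $c_N$ follows from Proposition \ref{prop:sharp}, with
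$f(y)=\max_{i\geq2}y_i$. For that of $1-1/e$, take $N=1$ and $p_i=1/K$. The
retention probability cannot exceed $\P(S^\ast\neq0)=1-(1-1/K)^K$, which tends to
$1-1/e$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:talagrand}}

We may assume that $S$ is binary with mean $r$. Let $q$ be the rates constructed
in Appendix \ref{app:schemes}. Give the unordered edge $\{s,s^{ij}\}$, $i\neq j$,
the conductance $\omega(s,s^{ij})=\mu(s)q(s;i,j)$. This is well defined by
\eqref{eq:balance}. For $g>0$ put
$\ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$ and
\[
\mathcal E(g)=\sum_{\{s,s'\}}\omega(s,s')\,\Psi\big(g(s),g(s')\big),
\qquad\Psi(x,y)=(x-y)\log(x/y).
\]
The function $\Psi$ is jointly convex.

\begin{lemma}\label{lem:entropy}
For pivotal resampling, $\ent_\mu(g)\leq\mathcal E(g)$ for every $g>0$.
\end{lemma}

\begin{proof}
We follow the induction of Appendix \ref{app:schemes}. The inequality is trivial
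for $K=1$ and is unchanged when $B$ is replaced by $1-B$. So only case (a), with
$r_1,r_2>0$, needs to be treated.

Let $\bar g(z)=\E[g(B)\mid\bar B=z]$. If $z_0=1$, denote by $g_1(z)$ and $g_2(z)$
the values of $g$ at the two states above $z$, so that
$\bar g(z)=\sum_a\beta_ag_a(z)$. Put
\[
\mathcal H(z)=\sum_a\beta_ag_a(z)\log g_a(z)-\bar g(z)\log\bar g(z).
\]
Then
\begin{equation}\label{eq:chain}
\ent_\mu(g)=\ent_{\bar\mu}(\bar g)+\sum_{z:\,z_0=1}\bar\mu(z)\mathcal H(z).
\end{equation}
Consider an edge $\{z,z'\}$ of the smaller model, with conductance $\bar\omega$. By
\eqref{eq:lift}, the edges above it contribute to $\mathcal E(g)$ as follows.
\begin{itemize}
\item If $z_0=z'_0=0$, the contribution is $\bar\omega\,\Psi(\bar g(z),\bar g(z'))$.
\item If $z_0=z_0'=1$, it is $\bar\omega\sum_a\beta_a\Psi(g_a(z),g_a(z'))$. By
convexity this is at least $\bar\omega\,\Psi(\bar g(z),\bar g(z'))$.
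\item If $z_0=1$ and $z_0'=0$, it is
$\bar\omega\sum_a\beta_a\Psi(g_a(z),\bar g(z'))$. Expand $\Psi$ and use
$\sum_a\beta_a\log g_a(z)\leq\log\bar g(z)$. This gives the lower bound
$\bar\omega\{\Psi(\bar g(z),\bar g(z'))+\mathcal H(z)\}$.
\end{itemize}
For fixed $z$ with $z_0=1$, the conductances of the edges of the third kind add up
to $\bar\mu(z)(1-\sigma)$, by \eqref{eq:binary}. There remains the new edge between
the two states above $z$. Its conductance is $\bar\mu(z)\sigma\beta_1\beta_2$, and
\[
\beta_1\beta_2\Psi(g_1(z),g_2(z))
=\sum_a\beta_ag_a(z)\log g_a(z)-\bar g(z)\sum_a\beta_a\log g_a(z)\geq\mathcal H(z).
\]
Adding all contributions, we find
$\mathcal E(g)\geq\bar{\mathcal E}(\bar g)+\sum_{z:\,z_0=1}\bar\mu(z)\mathcal H(z)$,
where $\bar{\mathcal E}$ is the form of the smaller model. The induction hypothesis
and \eqref{eq:chain} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:talagrand}]
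Replace $A$ by the convex hull of $A\cap\mathcal S$. This leaves $\P(S\in A)$
unchanged and does not decrease distances. Now $A\subseteq[0,1]^K$ is compact and
convex. Let $\Pi$ be the Euclidean projection onto $A$, and put
$h(s)=|s-\Pi s|^2$.

The function $h$ is convex, with gradient $2y$ where $y=s-\Pi s$. So
$h(s)-h(s^{ij})\leq2(y_i-y_j)$. By \eqref{eq:binary},
\begin{equation}\label{eq:selfbound}
\sum_{i\neq j}q(s;i,j)\big(h(s)-h(s^{ij})\big)_+^2
\leq8\sum_{i\neq j}q(s;i,j)(y_i^2+y_j^2)
=8\sum_i|s_i-r_i|\,y_i^2\leq8h(s).
\end{equation}
For neighbouring states $s$ and $s'$ we also have
\[
h(s)-h(s')\leq|s-\Pi s'|^2-|s'-\Pi s'|^2\leq2,
\]
because they differ in two coordinates and all points lie in $[0,1]^K$.

Apply Lemma \ref{lem:entropy} to $e^{\lambda h}$. Orient each edge so that
$\delta=h(s)-h(s')\in[0,2]$. Then
\[
\Psi\big(e^{\lambda h(s)},e^{\lambda h(s')}\big)
=e^{\lambda h(s)}\,\lambda\delta\,(1-e^{-\lambda\delta}).
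\]
The factor $\lambda\delta(1-e^{-\lambda\delta})$ is at most $\lambda^2\delta^2$ if
$\lambda>0$. It is at most $\frac98\lambda^2\delta^2$ if $-1/9\leq\lambda<0$, since
$\frac92(e^{2/9}-1)<\frac98$. With \eqref{eq:selfbound} we obtain
\[
\ent_\mu(e^{\lambda h})\leq\alpha\lambda^2\mu(he^{\lambda h}),
\]
where $\alpha=8$ for $\lambda>0$ and $\alpha=9$ for $-1/9\leq\lambda<0$.

Put $\psi(\lambda)=\log\mu(e^{\lambda h})$. The last display reads
$\lambda\psi'-\psi\leq\alpha\lambda^2\psi'$. So $(1/\lambda-\alpha)\psi(\lambda)$ is
non-increasing on each of the two ranges, and its limit at $0$ is $\mu(h)$. Taking
$\lambda=1/26$ and $\lambda=-1/9$ gives
\[
\psi(1/26)\leq\mu(h)/18,\qquad\psi(-1/9)\leq-\mu(h)/18.
\]
As $h=0$ on $A$, we have $\P(S\in A)\leq e^{\psi(-1/9)}$. Hence
$\P(S\in A)\,e^{\psi(1/26)}\leq1$, which is the first claim.

With $A=\{f\leq m_f\}$, Markov's inequality gives
$\P(f(S)\geq m_f+u)\leq2e^{-u^2/26}$. With $A=\{f\leq m_f-u\}$, we have
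$\dist(S,A)\geq u$ with probability at least $1/2$, so
$\P(S\in A)\leq2e^{-u^2/26}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pf}}

The laws of $(S,I,J)$ allowed by Definition \ref{def:E} form a non-empty compact
polytope that depends measurably on the input. We select its element of least
Euclidean norm, so that the construction below is measurable. Time $0$ is treated
as resampling from a single ancestor, followed by mutation with law $\eta_0$.

Fix $k$ and condition on the past. Regard the $N$ particles of generation $k$ as
individuals, each with an ancestor and a position. Run the chain
$(S^{(t)},I_t,J_t)$, $t\leq N$, from the proof of Theorem \ref{thm:convex}, using
fresh randomness. At step $t$, remove an individual chosen uniformly among those
with ancestor $I_t$, and call its position $\widetilde X_k^t$. Then add an
individual with ancestor $J_t$, whose position is a fresh draw from
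$M_k(X_{k-1}^{J_t},\cdot)$. The filter itself does not use these variables.

The removals do not depend on the positions, and no individual is removed twice.
So, given the ancestors and all the removals, the $\widetilde X_k^t$ are
independent with laws $M_k(X_{k-1}^{I_t},\cdot)$. By \eqref{eq:burke} the $I_t$ are
independent with law $W_{k-1}^{1:N}$. This proves the first claim.

Now condition on $\mathcal G$. By $(E_1)$, at each step every individual present is
removed with probability $1/N$. So each original individual is removed within $N$
steps with probability $c_N$. By Theorem \ref{thm:convex}, the expected number of
removed individuals with ancestor $i$ is $c_NS_i+(1-c_N)NW_{k-1}^i$. Of these,
$c_NS_i$ are originals. The others are newcomers, whose positions are fresh draws.
Hence, for every bounded measurable $g$,
\[
\E[\widetilde\eta_k^N(g)\mid\mathcal G]=c_N\eta_k^N(g)+(1-c_N)\nu_k^N(g).
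\]
Since $\Lambda_k$ and $\nu_k^N$ are $\mathcal G$-measurable, the second claim
follows from \eqref{eq:telescope}. \qed

\end{document}
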